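\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{estimator}{Estimator}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\bf Policy learning with a single priority score\\ under truncation by death}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are truncated by death, the utility of a treatment policy is only partially identified. Huang and Jiang (2026) showed that the policy minimizing worst-case regret under a survival constraint thresholds two priority scores, and they established feasibility and regret guarantees for its estimator. We give short proofs of these results. Representing a policy by the region under its graph merges the two scores into one and makes the worst-case regret linear. Optimality then follows by integrating one pointwise identity. The statistical guarantees need two further lemmas and no analysis of the convergence of the estimated threshold. The argument also gives more than the original results: it drops three regularity conditions, removes the threshold error from the regret bound, and bounds any constraint violation at the root-$n$ rate. It also corrects the form of the optimal policy at ties.

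\medskip
\noindent{\bf Keywords:} individualized treatment rules, margin condition, minimax regret, Neyman--Pearson lemma, principal stratification
\end{abstract}

\section{Introduction}

A treatment policy specifies a probability of treatment for each covariate profile. When a linear utility is maximized under one linear constraint, the best policy ranks individuals by a gain-to-cost ratio and treats them down to a threshold. This principle goes back to \citet{np} and \citet{dantzig}, and it underlies much of the work on resource-constrained treatment rules \citep[e.g.,][]{luedtke,sun,qiu,levis}.

Linearity is lost when the outcome is undefined for those who die. The natural utility is then an average over individuals who survive under either treatment \citep{fr}, and the data only bound it \citep{zr}. A common response to partial identification is to minimize the worst-case regret against a benchmark \citep[e.g.,][]{kz,bij}. \citet{hj}, henceforth HJ, do so subject to a survival constraint, and obtain an objective with a kink at the benchmark. Their main result is that the optimal policy thresholds two priority scores (their Theorem~4), and that a plug-in version is asymptotically feasible and has small excess regret (their Theorems~5 and~6). They prove optimality by a case analysis of a pointwise Lagrangian. They prove the guarantees by showing that the estimated threshold is consistent and expanding the estimated constraint around it. Together, these proofs use fifteen lemmas.

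We prove all three theorems by removing the kink at the outset. After fixing the setting in Section~\ref{sec:notation}, we give each individual a uniform lottery number and identify a policy with the set of covariate--lottery pairs that it treats (Section~\ref{sec:formulation}). The survival rate becomes the mass of this set, and the worst-case regret becomes a constant minus the integral of one score over it. The best set is therefore an upper level set of that score (Section~\ref{sec:optimal}).

We then turn to the estimated policy (Sections~\ref{sec:estimation} and~\ref{sec:guarantees}). It can err by treating pairs that the optimal policy leaves out, or by leaving out pairs that the optimal policy treats. Wherever the estimated threshold falls, one kind of error is confined to a neighborhood of the true threshold, and the survival constraint prevents the other kind from having much more mass. Hence the error in the estimated threshold, which enters the bounds of \citet{levis} and HJ, need not be controlled.

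The ingredients have precedents. Splitting a piecewise linear objective into its segments is classical in separable programming \citep{cl}, and a uniform variable is the usual way to represent a randomized rule. Our optimality identity is the Neyman--Pearson argument, in the form used by \citet[Proposition~1]{cv} for classification with a mass constraint. Our use of the margin condition follows \citet{at}. \citet{dh} control an estimated mass constraint uniformly over thresholds and obtain rates under a margin condition. The model and the estimator are due to HJ. Our contribution is the reduction of their problem to one score and the proofs that result from it. We do not revisit their separate results on inference for a fixed policy.

Section~\ref{sec:discussion} closes with some remarks. The proofs are in the Supplementary Material and rely on no result of HJ.

Below, $\Pn$ is the average over $n$ independent observations. When applied to fitted functions, $\Pb$ integrates over a new observation with the fits held fixed, and $\|\cdot\|_q$ is the $L_q(\Pb)$ norm. We write $a_+=\max(a,0)$, $\bone_G$ for the indicator of a set $G$, and $G\sd G'$ for a symmetric difference. We set $\sup\emptyset=-\infty$.

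\section{Notation and assumptions}\label{sec:notation}

Each unit has covariates $X\in\mathcal X$, a binary treatment $Z$, a survival indicator $S=S(Z)$, and a binary outcome $Y=Y(Z)$ that is defined when $S=1$. The principal stratum is $U=(S(1),S(0))$. Units with $U=11$ are always-survivors, and units with $U=10$ are protected.

\begin{assumption}[Unconfoundedness]\label{a:unconf}
Given $X$, the treatment $Z$ is independent of $\{S(0),S(1),Y(0),Y(1)\}$, and $e(X)=\Pb(Z=1\mid X)\in(0,1)$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
$S(1)\geq S(0)$.
\end{assumption}

For $z=0,1$, let
\[
p_z(X)=\Pb(S=1\mid Z=z,X),\qquad \mu_z(X)=\E(Y\mid S=1,Z=z,X),
\]
and let $\Delta(X)=p_1(X)-p_0(X)$. We usually omit the argument $X$, and write $\bar p_0=\E(p_0)$ and $\bar\Delta=\E(\Delta)$ for the marginal quantities. Throughout, $\bar p_0>0$, so that always-survivors exist. As in HJ, we also assume $\Delta(x)>0$ for all $x$. Section~\ref{app:zero} gives the optimal policy without this condition.

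A policy is a measurable map $\pi:\mathcal X\to[0,1]$. Its survivor average utility and protected survival rate are
\[
V(\pi)=\E\{\pi Y(1)+(1-\pi)Y(0)\mid U=11\},\qquad B(\pi)=\E(\pi\mid U=10).
\]
The second formula reflects the fact that a protected unit survives exactly when it is treated.

\section{Policy learning with a single priority score}

\subsection{Linear formulation of the optimization problem}\label{sec:formulation}

Fix a benchmark policy $\varpi$. The worst-case regret $R_{\sup}(\pi,\varpi)$ is the maximum of $V(\varpi)-V(\pi)$ over all functions $m_{11}(X)=\E\{Y(1)\mid U=11,X\}$ compatible with the observed distribution. The problem is to
\begin{equation}\label{eq:problem}
\text{minimize } R_{\sup}(\pi,\varpi)\quad\text{subject to}\quad B(\pi)\geq B(\varpi).
\end{equation}
The two priority scores of HJ are $\rho_L=A_L/\Delta$ and $\rho_U=A_U/\Delta$, where
\[
A_L=(p_1\mu_1-\Delta)_+-p_0\mu_0,\qquad A_U=\min(p_1\mu_1,p_0)-p_0\mu_0 .
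\]
They satisfy $\rho_L\leq\rho_U$, because
\begin{equation}\label{eq:order}
A_U-A_L=\min\{\Delta,\ p_1\mu_1,\ p_1(1-\mu_1),\ p_0\}.
\end{equation}

We now attach a lottery number $t\in(0,1)$ to each unit. On $\mathcal X\times(0,1)$, define
\[
\nu(dx,dt)=\frac{\Delta(x)}{\bar\Delta}\,\Pb(dx)\,dt,\qquad
G_\pi=\{(x,t):t\leq\pi(x)\},\qquad
\rho(x,t)=\begin{cases}\rho_U(x),&t\leq\varpi(x),\\ \rho_L(x),&t>\varpi(x).\end{cases}
\]
Thus $\nu$ is the law of the covariates and lottery number of a protected unit, and $G_\pi$ is the set that $\pi$ treats.

\begin{proposition}\label{prop:linear}
Let $\kappa=\bar\Delta/\bar p_0$. Under Assumptions~\ref{a:unconf} and~\ref{a:mono}, we have $\int|\rho|\,d\nu\leq1/\kappa$ and, for every policy $\pi$,
\[
B(\pi)=\nu(G_\pi),\qquad R_{\sup}(\pi,\varpi)=\kappa\int(\bone_{G_\varpi}-\bone_{G_\pi})\,\rho\,d\nu .
\]
\end{proposition}

Proposition~\ref{prop:linear} turns \eqref{eq:problem} into maximizing $\int_{G_\pi}\rho\,d\nu$ subject to a lower bound on $\nu(G_\pi)$. The kink in the objective has become a jump in $\rho$, and $\rho$ does not depend on $\pi$.

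\subsection{Optimal policy as a level set}\label{sec:optimal}

For $\eta\in[-\infty,\infty)$ and $\alpha\in[0,1]$, define the threshold policy
\begin{equation}\label{eq:family}
\pi_{\eta,\alpha}=\varpi\{\bone(\rho_U>\eta)+\alpha\bone(\rho_U=\eta)\}
+(1-\varpi)\{\bone(\rho_L>\eta)+\alpha\bone(\rho_L=\eta)\}.
\end{equation}
Since $\rho(x,t)$ is nonincreasing in $t$, the sets $\{t:\rho(x,t)>\eta\}$ and $\{t:\rho(x,t)\geq\eta\}$ are initial segments of $(0,1)$, of lengths $\pi_{\eta,0}(x)$ and $\pi_{\eta,1}(x)$. That is,
\begin{equation}\label{eq:level}
\{\rho>\eta\}=G_{\pi_{\eta,0}}\ \subseteq\ G_{\pi_{\eta,\alpha}}\ \subseteq\ G_{\pi_{\eta,1}}=\{\rho\geq\eta\}.
\end{equation}
Without the constraint we would take $\eta=0$. With it, we lower $\eta$ until the level set has enough mass. Accordingly, let
\begin{gather*}
c=\E(\varpi\Delta),\qquad Q(\eta)=\E(\pi_{\eta,0}\Delta),\qquad R(\eta)=\E\{(\pi_{\eta,1}-\pi_{\eta,0})\Delta\},\\
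\eta^E=\sup\{\eta\in\mathbb R:Q(\eta)\geq c\},\qquad \eta^S=\min(0,\eta^E).
\end{gather*}
The functions $Q$ and $R$ and the two thresholds coincide with those of HJ.

\begin{theorem}\label{thm:opt}
Let $\alpha^*=\{c-Q(\eta^S)\}_+/R(\eta^S)$, with $0/0=0$. Under Assumptions~\ref{a:unconf} and~\ref{a:mono}, we have $\alpha^*\in[0,1]$, and $\pi^*=\pi_{\eta^S,\alpha^*}$ solves~\eqref{eq:problem}. If $\eta^S<0$, then $B(\pi^*)=B(\varpi)$. If $R(\eta^S)=0$, then the solution is almost surely unique.
\end{theorem}

The policy $\pi^*$ treats when $\rho_L>\eta^S$, follows the benchmark when $\rho_L<\eta^S<\rho_U$, and withholds treatment when $\rho_U<\eta^S$. It equals $\alpha^*\varpi$ when only $\rho_U$ ties with $\eta^S$, and $\varpi+\alpha^*(1-\varpi)$ when only $\rho_L$ does. This is Theorem~4 of HJ, except at certain ties where their displayed formula needs correction; see Section~\ref{app:compare}.

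\subsection{Estimation of the optimal policy}\label{sec:estimation}

We study Estimator~2 of HJ, with ties resolved as in~\eqref{eq:family}. Fitted probabilities take values in $[0,1]$, and $\hat p_1(x)\neq\hat p_0(x)$ so that the fitted scores exist. Let $\lambda_1=Z/e$ and $\lambda_0=(1-Z)/(1-e)$.

\begin{estimator}\label{est}
The policy $\hat\pi^*$ is computed as follows.
\begin{itemize}
\item Step 1: Fit $\hat e$, $\hat p_z$ and $\hat\mu_z$. Substitute them to obtain $\hat\lambda_z$, $\hat\rho_L$, $\hat\rho_U$, $\hat\rho$ and $\hat\pi_{\eta,\alpha}$, and set
\[
\hat\psi=\{\hat p_1+\hat\lambda_1(S-\hat p_1)\}-\{\hat p_0+\hat\lambda_0(S-\hat p_0)\}.
\]
\item Step 2: Compute $\hat c=\Pn(\varpi\hat\psi)$, $\hat Q(\eta)=\Pn(\hat\pi_{\eta,0}\hat\psi)$ and $\hat R(\eta)=\Pn\{(\hat\pi_{\eta,1}-\hat\pi_{\eta,0})\hat\psi\}$. Set $\hat\eta^E=\sup\{\eta\in\mathbb R:\hat Q(\eta)\geq\hat c\}$ and $\hat\eta^S=\min(0,\hat\eta^E)$.
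\item Step 3: Set $\hat\alpha=\{\hat c-\hat Q(\hat\eta^S)\}/\hat R(\hat\eta^S)$ if $-\infty<\hat\eta^E\leq0$, and $\hat\alpha=0$ otherwise. Return $\hat\pi^*=\hat\pi_{\hat\eta^S,\hat\alpha}$.
\end{itemize}
\end{estimator}

Step 3 is well defined. The function $\hat Q$ need not be monotone, but it is a right-continuous step function. A finite $\hat\eta^E$ therefore satisfies $\hat Q(\hat\eta^E)<\hat c\leq\hat Q(\hat\eta^E-)=\hat Q(\hat\eta^E)+\hat R(\hat\eta^E)$, which gives $\hat\alpha\in[0,1]$.

The fitted scores also satisfy $\hat\rho_L\leq\hat\rho_U$. Indeed, the fitted version of~\eqref{eq:order} is nonnegative when $\hat p_1>\hat p_0$ and equals $\hat p_1-\hat p_0$ when $\hat p_1<\hat p_0$. Hence~\eqref{eq:level} holds for $\hat\rho$ and $\hat\pi_{\eta,\alpha}$ as well.

\subsection{Guarantees for the estimated policy}\label{sec:guarantees}

The guarantees require the usual conditions for doubly robust estimation and a margin condition.

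\begin{assumption}\label{a:nuis}
For $z=0,1$:
\begin{enumerate}
\item[(a)] Step 1 uses a training sample independent of the $n$ observations in $\Pn$;
\item[(b)] $\|\hat p_z-p_z\|_2+\|\hat\mu_z-\mu_z\|_2=o_\Pb(1)$;
\item[(c)] $e$ and $\hat e$ take values in $(\delta,1-\delta)$ for a constant $\delta>0$;
\item[(d)] $\|\hat\lambda_z-\lambda_z\|_2\,\|\hat p_z-p_z\|_2=O_\Pb(n^{-1/2})$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:margin}
The threshold $\eta^S$ is finite. For some $C,\beta>0$, we have $\Pb(|\rho_j-\eta^S|\leq u)\leq Cu^\beta$ for all $u\geq0$ and $j\in\{L,U\}$.
\end{assumption}

The first guarantee concerns the survival constraint.

\begin{theorem}\label{thm:feas}
Under Assumptions~\ref{a:unconf}--\ref{a:nuis}, $\{B(\varpi)-B(\hat\pi^*)\}_+=O_\Pb(n^{-1/2})$. If Assumption~\ref{a:margin} also holds, then
\[
B(\hat\pi^*)-B(\varpi)=\begin{cases}\{Q(0)-c\}/\bar\Delta+o_\Pb(1),&\eta^S=0,\\ o_\Pb(1),&\eta^S<0.\end{cases}
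\]
\end{theorem}

The display is Theorem~5 of HJ. The first statement adds a rate for any violation of the constraint, and it needs no margin condition. The second guarantee concerns regret.

\begin{theorem}\label{thm:regret}
Let $\varepsilon_n=\max(\|\hat\rho_L-\rho_L\|_\infty,\|\hat\rho_U-\rho_U\|_\infty)$. Under Assumptions~\ref{a:unconf}--\ref{a:margin},
\[
|R_{\sup}(\hat\pi^*,\varpi)-R_{\sup}(\pi^*,\varpi)|=O_\Pb\big(n^{-1/2}+\varepsilon_n^{1+\beta}\big).
\]
\end{theorem}

Theorem~\ref{thm:regret} implies Theorem~6 of HJ, which has $\varepsilon_n+|\hat\eta^S-\eta^S|$ in place of $\varepsilon_n$. Their Theorems~5 and~6 also assume that $Q$ has a nonzero derivative near $\eta^E$, that $\hat Q(\hat\eta^E)-\hat c=o_\Pb(n^{-1/2})$ when the constraint binds, and that ties at $\hat\eta^S$ are rare. Estimator~\ref{est} needs none of these conditions. The last one serves only to transfer our results to their tie convention, as shown in Section~\ref{app:compare}.

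\section{Discussion}\label{sec:discussion}

We end with two remarks on the scope of the argument.

First, apart from integrability, the proof of Theorem~\ref{thm:opt} uses only that $\rho(x,t)$ is nonincreasing in $t$. The same reasoning applies to an objective that is concave and piecewise linear in $\pi(x)$ with several kinks. Each linear piece contributes a priority score, and all the scores share one threshold.

Second, Theorem~\ref{thm:regret} retains the supremum norm of the score errors, which can be large where $\Delta$ is near zero. Lemma~\ref{lem:balance} below involves only pointwise errors, so it may be a useful starting point for bounds in weaker norms.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\LARGE\bf Supplementary Material
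\end{center}

Section~\ref{app:add} matches our statements with those of HJ. Section~\ref{app:proofs} gives the proofs and can be read on its own after the main text.

\section{Additional results}\label{app:add}

\subsection{Relation to the original statements}\label{app:compare}

\paragraph{The optimal policy.}
The formula in Theorem~4 of HJ agrees with $\pi^*$ wherever neither score equals $\eta^S$. In their Case~2(b), where $\eta^S<0$ and $R(\eta^S)>0$, it also agrees where exactly one score equals $\eta^S$. Where both do, it gives two conflicting values, and~\eqref{eq:family} gives $\alpha^*$.

In their Cases~1 and~2(a), the formula is $\pi_{\eta^S,0}-\varpi\bone(\rho_L=\eta^S<\rho_U)$. If this differs from $\pi^*$ with positive probability, it does not solve~\eqref{eq:problem}. When $\alpha^*>0$, it is infeasible because $Q(\eta^S)<c$. When $\alpha^*=0$, it omits a part of $\{\rho>\eta^S\}$ with positive mass, so by~\eqref{eq:key} it is infeasible or strictly suboptimal.

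For example, take no covariates and $(p_1,p_0,\mu_1,\mu_0,\varpi)=(1,\frac12,\frac34,\frac12,\frac12)$. Then $\rho_L=0$, $\rho_U=\frac12$ and $\eta^S=0$. Their formula returns the infeasible policy $0$, whereas $\pi^*=\varpi$. Under Assumption~\ref{a:margin}, ties have probability zero and the two formulas agree almost surely.

\paragraph{The guarantees.}
The hypotheses of Theorems~5 and~6 of HJ imply ours. Assumption~\ref{a:nuis} follows from their Assumption~4(a) and Conditions (a)--(c) of their Theorem~2. Assumption~\ref{a:margin} is their Assumption~6(a), with finiteness of $\eta^S$ implicit in their Assumption~5(a). Our convention that fitted probabilities lie in $[0,1]$ is used only to obtain $\hat\rho_L\leq\hat\rho_U$, which their simplified expression for the estimator also presupposes.

Their estimated policy differs from ours only where $\hat\rho_L=\hat\eta^S$ or $\hat\rho_U=\hat\eta^S$. By their Assumption~6(b), this set has probability $O_\Pb(n^{-1/2})$. Since $|A_L|,|A_U|\leq1$, Proposition~\ref{prop:linear} shows that altering a policy on a set of probability $q$ changes $B$ by at most $q/\bar\Delta$ and $R_{\sup}$ by at most $q/\bar p_0$. Theorems~\ref{thm:feas} and~\ref{thm:regret} therefore hold for their estimator under their hypotheses.

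\subsection{Optimal policy when the survival contrast can vanish}\label{app:zero}

On $\{\Delta=0\}$, the policy does not affect $B$, and $A_L=A_U$ by~\eqref{eq:order}. This region contributes $\E\{(\varpi-\pi)A_L\bone(\Delta=0)\}/\bar p_0$ to the regret. It is thus optimal to treat there if $A_L>0$ and to withhold treatment if $A_L<0$, and any choice is optimal if $A_L=0$. On $\{\Delta>0\}$, which carries all the mass of $\nu$, the proof of Theorem~\ref{thm:opt} applies unchanged. This recovers Theorem~S3 of HJ, with the same correction at ties.

\section{Proofs}\label{app:proofs}

We abbreviate $G^*=G_{\pi^*}$ and $\hat G=G_{\hat\pi^*}$.

\subsection{Proof of Proposition~\ref{prop:linear}}

By Assumptions~\ref{a:unconf} and~\ref{a:mono}, the strata $11$ and $10$ have probabilities $p_0$ and $\Delta$ given $X$, and $\E\{Y(0)\mid U=11,X\}=\mu_0$. Hence $B(\pi)=\E(\pi\Delta)/\bar\Delta=\nu(G_\pi)$ and
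\[
V(\varpi)-V(\pi)=\E\{(\varpi-\pi)A\}/\bar p_0,\qquad A=p_0(m_{11}-\mu_0).
\]
Let $m_{10}=\E\{Y(1)\mid U=10,X\}$. The observed distribution restricts $(m_{11},m_{10})\in[0,1]^2$ only through $p_0m_{11}+\Delta m_{10}=p_1\mu_1$. Thus $A$ ranges over $[A_L,A_U]\subseteq[-p_0,p_0]$. In particular $\Delta|\rho|\leq p_0$, which gives $\int|\rho|\,d\nu\leq1/\kappa$. At each $x$,
\[
\max_{A\in[A_L,A_U]}(\varpi-\pi)A=(\varpi-\pi)_+A_U-(\pi-\varpi)_+A_L=\Delta(x)\int_{\pi(x)}^{\varpi(x)}\rho(x,t)\,dt .
\]
Taking expectations and dividing by $\bar p_0$ gives the formula for $R_{\sup}$. \QEDB

\subsection{Proof of Theorem~\ref{thm:opt}}

By~\eqref{eq:level}, $Q(\eta)=\bar\Delta\,\nu(\rho>\eta)$. This function is nonincreasing and right-continuous, with left limits $Q+R$ and limit $\bar\Delta$ at $-\infty$. If $\eta^S=-\infty$, then $c=\bar\Delta$, so $\pi^*=1$ is almost surely the only feasible policy and all claims hold.

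Otherwise, the definition of $\eta^E$ gives $c\leq Q(\eta^S)+R(\eta^S)$, and it gives $Q(\eta^S)\leq c$ when $\eta^S<0$. Hence $\alpha^*\in[0,1]$ and $\E(\pi^*\Delta)=\max\{Q(\eta^S),c\}$, so that
\begin{equation}\label{eq:slack}
B(\pi^*)\geq B(\varpi),\quad\text{with equality if }\eta^S<0 .
\end{equation}
For any policy $\pi$, \eqref{eq:level} gives the pointwise identity
\[
(\bone_{G^*}-\bone_{G_\pi})(\rho-\eta^S)=\bone_{G^*\sd G_\pi}\,|\rho-\eta^S| .
\]
Integrating it and using Proposition~\ref{prop:linear} and~\eqref{eq:slack}, we obtain
\begin{equation}\label{eq:key}
\frac{R_{\sup}(\pi,\varpi)-R_{\sup}(\pi^*,\varpi)}{\kappa}
=\int_{G^*\sd G_\pi}|\rho-\eta^S|\,d\nu+|\eta^S|\,\{B(\pi)-B(\varpi)\}.
\end{equation}
Both terms are nonnegative when $\pi$ is feasible, so $\pi^*$ is optimal. If $R(\eta^S)=0$, then $\nu(\rho=\eta^S)=0$, and the first term vanishes only if $\pi=\pi^*$ almost surely. \QEDB

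\subsection{Proof of Theorem~\ref{thm:feas}}

\subsubsection{Lemmas}

The first lemma is the sample counterpart of~\eqref{eq:slack}.

\begin{lemma}\label{lem:slack}
Under Assumptions~\ref{a:unconf}--\ref{a:nuis}, there is a nonnegative $d_n=O_\Pb(n^{-1/2})$ such that $B(\hat\pi^*)\geq B(\varpi)-d_n$ always, and $B(\hat\pi^*)\leq B(\varpi)+d_n$ whenever $\hat\eta^S<0$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:slack}.}
Let $s(\pi)=B(\pi)-B(\varpi)$ and $\hat s(\pi)=\Pn\{(\pi-\varpi)\hat\psi\}/\bar\Delta$, and define
\[
d_n=\sup_{\eta\in\mathbb R}|\hat s(\hat\pi_{\eta,0})-s(\hat\pi_{\eta,0})| .
\]
By right-continuity the supremum can be taken over rational $\eta$, so it is measurable. Taking limits in $\eta$ and convex combinations shows that $|\hat s-s|\leq d_n$ at every $\hat\pi_{\eta,\alpha}$, including $\hat\pi^*$. The two inequalities now follow from the construction of $\hat\pi^*$.
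\begin{itemize}
\item If $-\infty<\hat\eta^E\leq0$, then $\hat s(\hat\pi^*)=0$ by the choice of $\hat\alpha$, so $|s(\hat\pi^*)|\leq d_n$.
\item If $\hat\eta^E>0$, then $\hat s(\hat\pi_{\eta,0})\geq0$ for some $\eta>0$. As $\hat\pi^*\geq\hat\pi_{\eta,0}$, we get $s(\hat\pi^*)\geq s(\hat\pi_{\eta,0})\geq-d_n$.
\item If $\hat\eta^E=-\infty$, then $\hat\pi^*=1$ and $\hat s(1)<0$, so $0\leq s(\hat\pi^*)\leq d_n$.
\end{itemize}

It remains to bound $d_n$. Condition on the training sample, and write
\[
f_\eta=\hat\pi_{\eta,0}-\varpi=(1-\varpi)\bone(\hat\rho_L>\eta)-\varpi\bone(\hat\rho_U\leq\eta).
\]
Since $f_\eta$ is a function of $X$ with $|f_\eta|\leq1$,
\begin{equation}\label{eq:dn}
\bar\Delta\,d_n\leq\|\E(\hat\psi\mid X)-\Delta\|_1+\sup_\eta|(\Pn-\Pb)(f_\eta\hat\psi)| .
\end{equation}
Because $\E(\lambda_z\mid X)=1$, we have
\[
\E\{\hat p_z+\hat\lambda_z(S-\hat p_z)\mid X\}-p_z=(\hat p_z-p_z)\,\E(\lambda_z-\hat\lambda_z\mid X).
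\]
The first term in~\eqref{eq:dn} is therefore $O_\Pb(n^{-1/2})$ by the Cauchy--Schwarz inequality and Assumption~\ref{a:nuis}(d).

For the second term, $f_\eta\hat\psi$ is a difference of two functions of the form $g\bone_{H_\eta}$, where $|g|\leq|\hat\psi|$ and the sets $H_\eta$ are nested. Given the data, order the observations so that each $H_\eta$ contains an initial segment of them, and let $g_1,\dots,g_n$ be the values of $g$ in this order. With independent random signs $\sigma_i$,
\[
\E\sup_\eta|(\Pn-\Pb)(g\bone_{H_\eta})|
\leq\frac2n\,\E\max_{k\leq n}\Big|\sum_{i\leq k}\sigma_ig_i\Big|
\leq\frac4n\Big(\E\sum_{i\leq n}g_i^2\Big)^{1/2}
\leq\frac{4\|\hat\psi\|_2}{\sqrt n}.
\]
The first step is the symmetrization inequality $\E\sup_f|(\Pn-\Pb)f|\leq2\,\E\sup_f|\Pn(\sigma f)|$ \citep[Lemma~2.3.1]{vw}. The second is Doob's inequality $\E\max_kM_k^2\leq4\,\E M_n^2$ for a martingale $M$, applied given the data. Finally, $\|\hat\psi\|_2=O_\Pb(1)$ by Assumption~\ref{a:nuis}(b) and~(c), so Markov's inequality gives $d_n=O_\Pb(n^{-1/2})$. \QEDB

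\medskip
The second lemma bounds the disagreement between $\hat G$ and $G^*$ through a set that does not involve $\hat\eta^S$.

\begin{lemma}\label{lem:balance}
Let $N=\{|\rho-\eta^S|\leq|\hat\rho-\rho|\}$. Under Assumptions~\ref{a:unconf}--\ref{a:nuis}, $\nu(\hat G\sd G^*)\leq2\nu(N)+d_n$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:balance}.}
Let $D_+=\hat G\setminus G^*$ and $D_-=G^*\setminus\hat G$, so that $\nu(D_+)-\nu(D_-)=B(\hat\pi^*)-B(\pi^*)$. By~\eqref{eq:level}, we have $\rho\leq\eta^S$ and $\hat\rho\geq\hat\eta^S$ on $D_+$, and the reverse inequalities on $D_-$. Therefore $D_+\subseteq N$ if $\hat\eta^S\geq\eta^S$, and $D_-\subseteq N$ if $\hat\eta^S\leq\eta^S$. This settles the case $\hat\eta^S=\eta^S$. In the other cases we also use~\eqref{eq:slack} and Lemma~\ref{lem:slack}.
\begin{itemize}
\item If $\hat\eta^S>\eta^S$, then $\eta^S<0$, so $B(\pi^*)=B(\varpi)\leq B(\hat\pi^*)+d_n$. Thus $\nu(D_-)\leq\nu(D_+)+d_n$.
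\item If $\hat\eta^S<\eta^S$, then $\hat\eta^S<0$, so $B(\hat\pi^*)\leq B(\varpi)+d_n\leq B(\pi^*)+d_n$. Thus $\nu(D_+)\leq\nu(D_-)+d_n$.
\end{itemize}
In either case, one of the two sets has mass at most $\nu(N)$ and the other at most $\nu(N)+d_n$. \QEDB

\subsubsection{Feasibility}

The first claim of Theorem~\ref{thm:feas} is part of Lemma~\ref{lem:slack}. For the second, the density of $\nu$ is at most $1/\bar\Delta$, so Assumption~\ref{a:margin} gives
\begin{equation}\label{eq:margin}
\nu(|\rho-\eta^S|\leq u)\leq C'u^\beta,\qquad C'=2C/\bar\Delta .
\end{equation}
Hence $\nu(N)\leq C'u^\beta+\nu(|\hat\rho-\rho|>u)$ for every $u>0$.

The scores are continuous functions of $(p_0,p_1,\mu_0,\mu_1)$ wherever $\Delta>0$. By Assumption~\ref{a:nuis}(b) and the continuous mapping theorem, $\hat\rho_j(X)\to\rho_j(X)$ in probability, jointly over the training sample and a new $X$. Markov's inequality then gives $\nu(|\hat\rho-\rho|>u)=o_\Pb(1)$. As $u$ is arbitrary, $\nu(N)=o_\Pb(1)$, and Lemma~\ref{lem:balance} yields $B(\hat\pi^*)=B(\pi^*)+o_\Pb(1)$.

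If $\eta^S<0$, then $B(\pi^*)=B(\varpi)$. If $\eta^S=0$, then $R(0)=0$ by~\eqref{eq:margin}, so $B(\pi^*)-B(\varpi)=\{Q(0)-c\}/\bar\Delta$. \QEDB

\subsection{Proof of Theorem~\ref{thm:regret}}

There is nothing to prove where $\varepsilon_n=\infty$, so let $\varepsilon_n$ be finite. Write
\[
\mathcal E=\frac{R_{\sup}(\hat\pi^*,\varpi)-R_{\sup}(\pi^*,\varpi)}{\kappa}=\int(\bone_{G^*}-\bone_{\hat G})\,\rho\,d\nu .
\]
Identity~\eqref{eq:key} and Lemma~\ref{lem:slack} give the lower bound $\mathcal E\geq-|\eta^S|d_n$.

For the upper bound, suppose first that $\hat\eta^S$ is finite, and decompose $\rho=(\rho-\hat\rho)+(\hat\rho-\hat\eta^S)+\hat\eta^S$. By the fitted version of~\eqref{eq:level}, $(\bone_{G^*}-\bone_{\hat G})(\hat\rho-\hat\eta^S)\leq0$ pointwise. Also, $\nu(N)\leq C'\varepsilon_n^\beta$ by~\eqref{eq:margin}. Lemma~\ref{lem:balance} therefore gives
\begin{equation}\label{eq:upper}
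\mathcal E\leq\varepsilon_n\,\nu(\hat G\sd G^*)+T\leq2C'\varepsilon_n^{1+\beta}+\varepsilon_nd_n+T,\qquad
T=|\hat\eta^S|\,\{B(\hat\pi^*)-B(\pi^*)\}.
\end{equation}
By~\eqref{eq:slack} and Lemma~\ref{lem:slack}, $T\leq|\hat\eta^S|d_n$. It remains to control $T$ and the event $\hat\eta^S=-\infty$. Let $\gamma=1-B(\varpi)$.
\begin{itemize}
\item If $\gamma=0$, then $\pi^*=1$ almost surely. Thus $T\leq0$ when $\hat\eta^S$ is finite, and $\mathcal E=0$ when it is not.
\item If $\gamma>0$, then $d_n\leq\gamma/2$ with probability tending to one. On this event, either $\hat\eta^S=0$, or Lemma~\ref{lem:slack} shows that the complement of $\hat G$ has mass at least $\gamma/2$. In the latter case $\hat\eta^S$ is finite, and on that complement $\hat\rho\leq\hat\eta^S<0$, so $|\rho|\geq|\hat\eta^S|-\varepsilon_n$. Since $\int|\rho|\,d\nu\leq1/\kappa$, we obtain $|\hat\eta^S|\leq\varepsilon_n+2/(\kappa\gamma)$.
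\end{itemize}
In both cases there is a constant $K$ such that, with probability tending to one,
\[
\mathcal E\leq2C'\varepsilon_n^{1+\beta}+(2\varepsilon_n+K)\,d_n .
\]
The theorem follows because $\varepsilon_n\leq1+\varepsilon_n^{1+\beta}$ and $d_n=O_\Pb(n^{-1/2})$. \QEDB

\end{document}
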